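\documentclass[10pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Constant-coefficient port-Hamiltonian descriptor realizations\\
of input-affine passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pa}{\partial}
\newcommand{\td}{\mathrm{d}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bil}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\maketitle

\begin{abstract}
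We ask which smooth input-affine passive systems can be realized by a port-Hamiltonian descriptor system whose coefficient matrices are all constant.
The Hamiltonian of the realization has to equal the given storage function along solutions, up to a positive decaying term whose initial value may be arbitrarily small.
We prove a necessary condition, valid for smoothly parametrized realizations of any dimension and index: the dissipation inequality must persist when the ports are enlarged by Courant brackets along lossless directions.
Under two constant rank assumptions, this condition is also sufficient for a realization that is local in time.
If the feedthrough matrix has positive definite symmetric part, then passivity alone is enough, and the realization is global in state and time and has no further smooth solutions.
This is a nonlinear form of Darlington's theorem: such a system behaves exactly like a constrained Hamiltonian system terminated by linear resistors.
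Electrical and mechanical examples show both sides of the criterion.
\end{abstract}

\section{Introduction}

Port-Hamiltonian (pH) models describe a physical system as a network, in which storage elements, resistors and external ports exchange power through a lossless interconnection \cite{SchJ14}.
Assembling such networks produces algebraic constraints.
This has led to pH descriptor systems (pHDAEs), first in the linear case \cite{BeaMXZ18} and then, in the work of Mehrmann and Morandin \cite{MehM19}, in the nonlinear case.
Their definition admits nonlinearity in two places: the Hamiltonian is arbitrary, and the coefficient matrices may depend on the state.
The first describes nonlinear springs and capacitors.
The second describes resistors, transformers and gyrators that are adjusted by the state at no cost in energy.
It is natural to ask how much the second kind of nonlinearity adds to the first.
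Which systems can be built by attaching a nonlinear storage element to a \emph{linear time-invariant} passive network?

For linear systems, synthesis theory gives a complete answer.
By the theorem of Darlington and its multiport extensions, every rational positive real matrix is realized by a lossless network terminated by resistors \cite{Dar39,AndV73}.
For nonlinear passive systems, the structure results of \cite{AndM75,KarBRS24} leave nonlinearities in the memoryless part of the model.
The lifting of \cite{ItaSWF26} enlarges the state space to make the coefficients polynomial, and the extensions in \cite{SchM20,MehS26} move constraints between the interconnection and the storage.
Neither removes the dependence of the coefficients on the state.
Without dissipation, the obstruction to a constant interconnection is classical: it is the Jacobi identity, or more generally the integrability of the Dirac structure \cite{Cou90,DalS99}.
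The corresponding input-output theory is that of Hamiltonian control systems \cite{Bro77,CroS87}.
We are not aware of a published criterion that allows dissipation.

In this paper we give such a criterion for smooth input-affine systems with a given storage function.
To the storage function we allow the addition of a small \emph{bias}, the energy of a discharging capacitor.
We enlarge the set of ports by taking Courant brackets along lossless directions only, and show that the dissipation inequality has to remain true for the enlarged set (Theorem~\ref{thm:nec}).
If two ranks are constant, this is the only obstruction to a realization that is local in time (Theorem~\ref{thm:main}).
If the feedthrough has positive definite symmetric part, there is no obstruction beyond passivity, and the realization is global (Corollary~\ref{cor:darlington}).
Thus an arbitrarily small resistance at each port makes every smooth input-affine passive system exactly realizable, whereas without it even a linear capacitor in parallel with a nonlinear resistor is not.
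For pH systems whose extended dissipation matrix has constant rank and which satisfy a partial Jacobi identity, no bias is needed (Theorem~\ref{thm:pH}).

The proofs borrow several ideas from geometry.
Dissipation is made linear by the embedding theorem of Nash \cite{Nas56}, which Tao \cite{Tao17} used in a related way to embed closed dynamical systems into potential wells.
The invariance condition of Definition~\ref{def:integrable} was introduced for bundles of maximal rank by \v{S}evera and Strobl \cite{SevS19}, in the study of sigma models.
Lossless directions are treated by adapting the spray construction of symplectic and presymplectic realizations \cite{CraM11,FreM18}, and constraints are written into the Hamiltonian by means of multipliers as in \cite{SchM20}.

Section~\ref{sec:real} defines realizations and proves the necessary condition.
Section~\ref{sec:constr} contains the construction and the main results.
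In Section~\ref{sec:examples} we apply them to a circuit and to a mechanical system.

\section{Constant realizations}\label{sec:real}

\subsection{Formulation}

All manifolds are finite-dimensional, and all maps, inputs and solutions are of class $\mc C^\infty$.
The system to be realized, denoted by $\Sigma$, is
\begin{equation}\label{eq:sys}
  \dot x=f(x)+G(x)u,\qquad y=h(x)+D(x)u,
\end{equation}
with state in an open set $\mc X\subseteq\R^n$ and $u(t),y(t)\in\R^m$, together with a function $H:\mc X\to\R$.
It is \emph{passive} if
\begin{equation}\label{eq:passive}
  \nabla H^T(f+Gu)\leq u^T(h+Du)\qquad\text{for all }x\in\mc X,\ u\in\R^m.
\end{equation}
As in \cite{MehM19}, no sign condition is imposed on $H$.

\begin{definition}[constant pHDAE]
  A \emph{constant pHDAE} is a system
  \begin{equation}\label{eq:const}
    \bmat{E\dot\xi\\-y}=(\Gamma-W)\bmat{z(\xi)\\u},\qquad E^Tz(\xi)=\nabla\mc H(\xi),
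  \end{equation}
  where $\xi$ ranges over an open subset of a Euclidean space, $z(\xi)\in\R^\ell$ is the effort, $\mc H$ is the Hamiltonian, and the matrices $E$, $\Gamma=-\Gamma^T$ and $W=W^T\geq0$ are constant.
\end{definition}

These are the autonomous pHDAEs of \cite{MehM19} with constant flow matrix $E$, extended structure matrix $\Gamma$ and extended dissipation matrix $W$.
The matrix $E$ may be singular or rectangular.

\begin{definition}[realization]\label{def:real}
  The system \eqref{eq:const} \emph{reproduces} $\Sigma$ if there are an integer $k\geq0$, a manifold $\mc N$, a surjective map $\pi:\mc N\to\mc X$, and maps $F(w,\bu)\in T_w\mc N$ and $\Xi(w,\bu)$ on $\mc N\times\R^{m(k+1)}$ with the following property.
  Whenever
  \begin{equation}\label{eq:inherent}
    \dot w=F(w,\bu),\qquad \bu=(u,\dot u,\ldots,u^{(k)}),
  \end{equation}
  then $x=\pi(w)$ solves \eqref{eq:sys}, $\xi=\Xi(w,\bu)$ solves \eqref{eq:const}, and the two outputs agree.
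  If moreover $\mc H(\Xi(w,\bu))=H(\pi(w))$, then \eqref{eq:const} is a \emph{realization} of $\Sigma$. A realization is
  \begin{enumerate}
    \item \emph{exact}, if every solution of \eqref{eq:const} arises from a solution of \eqref{eq:inherent};
    \item \emph{complete}, if for every solution $(x,u)$ of \eqref{eq:sys} on an interval, every $t_0$ in it and every initial value $w(t_0)\in\pi^{-1}(x(t_0))$, the solution of \eqref{eq:inherent} exists on the whole interval.
  \end{enumerate}
\end{definition}

Equation \eqref{eq:inherent} plays the role of the inherent differential equation of \eqref{eq:const}, and the derivatives of $u$ allow for an arbitrary index.
Every realization covers all initial states and all inputs.
Unless it is complete, it may do so only locally in time.

We also use the \emph{biased system} $\Sigma^+$, which consists of \eqref{eq:sys} and
\begin{equation}\label{eq:bias}
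  \dot\zeta=-\zeta,\qquad \zeta>0,\qquad H^+(x,\zeta)=H(x)+\zeta .
\end{equation}
One can think of $\zeta$ as the energy of a capacitor that discharges through its own resistor.
The systems $\Sigma$ and $\Sigma^+$ have the same port behaviour, and $\zeta(0)$ can be as small as we like.

\subsection{The lossless hull}

We add a variable $\eta\in\R^m$ with $\dot\eta=-y$ and work on $M=\mc X\times\R^m$, with points $\chi=(x,\eta)$.
A section $a=(v,\alpha)$ of $TM\oplus T^*M$ consists of a vector field and a one-form.
For two sections $a=(v,\alpha)$ and $b=(v',\alpha')$, the power, the associated bilinear form and the Courant bracket (in the form due to Dorfman) are
\begin{equation*}
  \wp(a)=\alpha(v),\qquad
  \bil{a,b}=\alpha(v')+\alpha'(v),\qquad
  [a,b]=\big([v,v'],\ \Lie_v\alpha'-\iota_{v'}\td\alpha\big).
\end{equation*}
We call $a$ \emph{lossless} if $\wp(a)$ vanishes identically, and a \emph{pure flow} if $\alpha=0$.
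By Cartan's formula,
\begin{equation}\label{eq:leibniz}
  [a,\varphi b]=\varphi[a,b]+(v\varphi)b,\qquad [a,b]+[b,a]=(0,\td\bil{a,b})
\end{equation}
for all functions $\varphi$.
Suppose that $\wp\geq0$ on a linear space of sections containing $a$ and $b$, and that $a$ is lossless.
Since $\wp(b+ta)=\wp(b)+t\bil{a,b}\geq0$ for all $t\in\R$, we get
\begin{equation}\label{eq:orth}
  \bil{a,b}=0,\qquad [a,b]=-[b,a],\qquad [\varphi a,b]=\varphi[a,b]-(v'\varphi)a .
\end{equation}
Sections over $M$ will also be regarded as sections over a product of $M$ with another manifold, by extending them with zero components and no dependence on the new variables.

The system $\Sigma$ is encoded in the sections $s_i=(v_i,\alpha_i)$ given by
\begin{equation}\label{eq:sections}
  s_0=\big((f,-h),\,-\td H\big),\qquad
  s_i=\big((G_i,-D_i),\,-\td\eta_i\big),\quad i=1,\ldots,m,
\end{equation}
where $G_i,D_i$ are the columns of $G,D$.
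Inequality \eqref{eq:passive} then reads $\wp(s_0+\sum_iu_is_i)\geq0$.

\begin{definition}[lossless hull]\label{def:hull}
  The \emph{lossless hull} $\mc S$ of $\Sigma$ is the smallest $\mc C^\infty(M)$-module of sections that contains $s_1,\ldots,s_m$ and satisfies
  \begin{equation}\label{eq:closure}
    [s_0,a]\in\mc S,\quad [a,b]\in\mc S\qquad\text{for all }a,b\in\mc S\text{ with $a$ lossless}.
  \end{equation}
  We put $L_\chi=\{b(\chi):b\in\mc S\}$ and denote by $L^\circ_\chi$ the kernel of the restriction of $\bil{\cdot,\cdot}$ to $L_\chi$.
  The \emph{extended dissipation inequality} is the condition
  \begin{equation}\label{eq:EDI}
    \wp(s_0+b)\geq0\qquad\text{for all }b\in\mc S .
  \end{equation}
\end{definition}

Since $\alpha_0$ is closed, $[s_0,a]$ does not depend on $H$, and neither does $\mc S$.
By scaling and continuity, \eqref{eq:EDI} implies $\wp(cs_0+b)\geq0$ for all $c\in\R$ and $b\in\mc S$.
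In that case $L^\circ_\chi$ is the set of elements of $L_\chi$ with zero power.

\begin{remark}
  The spaces $L_\chi$ can be computed by starting from $s_1,\ldots,s_m$ and repeatedly adding the brackets in \eqref{eq:closure}.
  Suppose that at each stage the span, and the bilinear form on it, have constant rank.
  As long as the power stays nonnegative, it suffices by \eqref{eq:leibniz} and \eqref{eq:orth} to use local frames.
  The span starts with dimension $m$, and a subspace with nonnegative power has dimension at most $n+m$.
  Hence \eqref{eq:EDI} is decided after at most $n+1$ rounds.
\end{remark}

\subsection{A necessary condition}

The following result needs no rank assumptions.

\begin{theorem}[necessity]\label{thm:nec}
  If a constant pHDAE reproduces $\Sigma$, then $\wp(b)\geq0$ for all $b\in\mc S$.
  If $\Sigma$ or $\Sigma^+$ has a realization, then \eqref{eq:EDI} holds.
\end{theorem}
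\begin{proof}
  Let \eqref{eq:const} reproduce $\Sigma$. Write $A=\Gamma-W$ and $\bu=(u^0,\ldots,u^k)$, and consider
  \begin{equation*}
    \hat M=M\times\R^{m(k+1)},\qquad
    \hat{\mc N}=\mc N\times\R^m\times\R^{m(k+1)}\times\R^{\ell+m},
  \end{equation*}
  with the surjection $\hat\pi(w,\eta,\bu,\psi)=(\pi(w),\eta,\bu)$.
  The variable $\psi$ will be the time integral of $(z,u)$.

  \emph{Step 1: a module that is closed under lossless brackets.}
  Let $Q=(E\,\Xi(w,\bu),\eta)$. Call a vector field $V$ on $\hat{\mc N}$ \emph{admissible} if $V(Q-A\psi)=0$.
  Admissible fields form a module and a Lie algebra.
  The bilinear form
  \begin{equation*}
    K(V,V')=-(V\psi)^TA\,(V'\psi)
  \end{equation*}
  has symmetric part $g(V,V')=(V\psi)^TW(V'\psi)$, and its skew part $\omega$ is a closed two-form because $\Gamma$ is constant.
  Let $\mc G$ be the module of all sections $(V,\gamma)$ over $\hat{\mc N}$ such that $V$ is admissible and $\gamma(V')=K(V,V')$ for all admissible $V'$.
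  On $\mc G$ we have $\wp(V,\gamma)=g(V,V)\geq0$.

  Let $(V,\gamma),(V',\gamma')\in\mc G$, where the first is lossless.
  Then $W(V\psi)=0$ identically.
  As $W$ is constant, this gives both $g(V,\cdot)=0$ and $\Lie_Vg=0$, so $\Lie_VK=\td\iota_V\omega$.
  The one-forms $\iota_V\omega$ and $\gamma$ agree on admissible fields.
  These fields form a Lie algebra, so the exterior derivatives of the two forms agree on pairs of them.
  For admissible $V''$ we obtain
  \begin{align*}
    K([V,V'],V'')&=V\big(K(V',V'')\big)-K(V',[V,V''])-(\Lie_VK)(V',V'')\\
    &=(\Lie_V\gamma'-\iota_{V'}\td\gamma)(V'').
  \end{align*}
  Thus the bracket of the two sections belongs to $\mc G$, and by \eqref{eq:orth} so does the bracket in the opposite order.

  Call a section $(v,\alpha)$ over $\hat M$ \emph{liftable} if $(V,\hat\pi^*\alpha)\in\mc G$ for some $V$ that is $\hat\pi$-related to $v$.
  Liftable sections form a module, and they have nonnegative power because $\hat\pi$ is surjective.
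  By what we have shown, $[a,b]$ and $[b,a]$ are liftable if $a,b$ are liftable and $a$ is lossless.

  \emph{Step 2: the hull is liftable.}
  Put $Y=\sum_{j<k}u^{j+1}\cdot\pa_{u^j}$ and
  \begin{equation*}
    V_*=F-(h+Du^0)\cdot\pa_\eta+Y+(z\circ\Xi,\,u^0)\cdot\pa_\psi ,
  \end{equation*}
  where $h$ and $D$ are evaluated at $\pi(w)$.
  The integral curves of $V_*$ and of $V_*+\pa_{u_i^k}$ solve \eqref{eq:inherent} with polynomial inputs, so these fields are admissible by \eqref{eq:const}.
  Hence $\pa_{u_i^k}$ is admissible.
  It annihilates $\psi$, so $(\pa_{u^k_i},0)$ is liftable.
  For admissible $V'$, the relation $E^Tz=\nabla\mc H$ gives
  \begin{equation*}
    K(V_*,V')=-(z\circ\Xi,\,u^0)^T\,V'Q=-V'(\mc H\circ\Xi)-u^0\cdot V'\eta .
  \end{equation*}
  Therefore $S_*=(V_*,-\td(\mc H\circ\Xi)-u^0\cdot\td\eta)$ belongs to $\mc G$.
  Compare it with the section
  \begin{equation*}
    \hat s=s_0+\sum_{i=1}^mu^0_is_i+(Y,0)
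  \end{equation*}
  over $\hat M$.
  The two vector fields are $\hat\pi$-related, and the one-form of $S_*$ differs from the pullback of that of $\hat s$ by an exact form.
  An exact form in the first argument does not affect the bracket.
  Consequently, $[\hat s,a]$ is liftable for every lossless liftable $a$. Now
  \begin{equation*}
    [\hat s,(\pa_{u_i^j},0)]=-(\pa_{u_i^{j-1}},0)\quad(j\geq1),\qquad
    [\hat s,(\pa_{u_i^0},0)]=-s_i .
  \end{equation*}
  By descending induction on $j$, all $(\pa_{u_i^j},0)$ and $s_1,\ldots,s_m$ are liftable, and hence so is $\hat s-s_0$.
  Then $[s_0,a]=[\hat s,a]-[\hat s-s_0,a]$ is liftable for every lossless liftable $a$.
  The liftable sections over $M$ therefore form a module with the properties in Definition~\ref{def:hull}.
  This module contains $\mc S$, which proves the first claim.

  \emph{Step 3: the Hamiltonian.}
  If $\mc H\circ\Xi=H\circ\pi$, then $S_*$ is a lift of $\hat s$.
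  So $s_0$ is liftable too, and \eqref{eq:EDI} follows.
  For $\Sigma^+$, the section $s_0$ is replaced by $s_0^+=s_0+(-\zeta\pa_\zeta,-\td\zeta)$.
  For sections $a,b$ over $M$ and $c\in\R$ we have
  \begin{equation}\label{eq:plus}
    [s_0^+,a]=[s_0,a],\qquad \wp(cs_0^++b)=\wp(cs_0+b)+c^2\zeta .
  \end{equation}
  By the first identity, the hull of $\Sigma^+$ contains $\mc S$.
  If $\Sigma^+$ has a realization, the part already proved gives $\wp(s_0+b)+\zeta\geq0$ for all $b\in\mc S$ and $\zeta>0$, which is \eqref{eq:EDI}.
\end{proof}

\section{Construction of realizations}\label{sec:constr}

All our realizations have the form
\begin{equation}\label{eq:NF}
  \begin{aligned}
    \dot r&=-\pa_r\mc H, &\qquad \dot q&=\pa_p\mc H, &\qquad \dot p&=-\pa_q\mc H,\\
    \dot\eta&=-\hat y, & 0&=\pa_\eta\mc H+u, & y&=\hat y,\\
    \dot\mu&=\nu, & 0&=-\pa_\mu\mc H, &&
  \end{aligned}
\end{equation}
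where $\mc H=\mc H(w,\mu)$ and $w=(r,q,p,\eta)$.
This is a square constant pHDAE with state $\xi=(w,\mu,\hat y,\nu)$, effort $z=(\pa_w\mc H,\pa_\mu\mc H,\hat y,\nu)$ and $E=\diag(I,0)$.
Its matrices have entries $0,\pm1$ and depend only on the dimensions.
The variable $\mu$ is a multiplier for holonomic constraints on $w$.
If the first equation is replaced by a port $\dot r=u_R$, $y_R=\pa_r\mc H$, we obtain a lossless constrained Hamiltonian system, and \eqref{eq:NF} is its termination by the unit resistors $u_R=-y_R$.

In the next two subsections, $M$ is any open subset of $\R^d$, with coordinates $\chi_1,\ldots,\chi_d$.
We write $\alpha\wedge\beta=\alpha\otimes\beta-\beta\otimes\alpha$ and $\td r\cdot\td r=\sum_i\td r_i\otimes\td r_i$.

\subsection{Positive definite dissipation}

We use Nash's theorem \cite{Nas56} in the following form: every smooth Riemannian metric on a manifold, compact or not, equals $\td r\cdot\td r$ for a smooth map $r$ into a Euclidean space, whose dimension depends only on that of the manifold.
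Skew forms are more rigid, since the pullback of a constant two-form is always closed.
The following identity gets around this by adding angles $\theta$ on the torus $\T^d$.

\begin{lemma}\label{lem:nash}
  Let $K'$ be a field of bilinear forms on $M$ with $K'(v,v)>0$ for $v\neq0$.
  Then there are a function $\kappa>0$ on $M$, one-forms $\vartheta_j$ on $M\times\T^d$ that differ from $\td\theta_j$ by one-forms on $M$, and a map $r$ from $M\times\T^d$ to a Euclidean space, such that
  \begin{equation}\label{eq:key}
    \td r\cdot\td r+\sum_{j=1}^d\td\theta_j\wedge\td\chi_j
    =K'+\sum_{j=1}^d(\vartheta_j-\kappa^{-1}\td\chi_j)\otimes(\kappa\vartheta_j+\td\chi_j).
  \end{equation}
\end{lemma}
\begin{proof}
  Let $g$ and $\omega=\sum_{i,j}\omega_{ij}\,\td\chi_i\otimes\td\chi_j$ be the symmetric and skew parts of $K'$.
  With $\vartheta_j=\td\theta_j-\frac12\sum_i\omega_{ij}\td\chi_i$ we have
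  \begin{equation*}
    \sum_j\td\theta_j\wedge\td\chi_j=\omega+\sum_j\vartheta_j\wedge\td\chi_j .
  \end{equation*}
  Let $\kappa=1+\tr(g^{-1})$, so that $g(v,v)>|v|^2/\kappa$ for $v\neq0$. Then
  \begin{equation*}
    g-\kappa^{-1}\sum_j\td\chi_j\otimes\td\chi_j+\kappa\sum_j\vartheta_j\otimes\vartheta_j
  \end{equation*}
  is a Riemannian metric on $M\times\T^d$, and so it equals $\td r\cdot\td r$ for some $r$.
  Adding the two expressions gives \eqref{eq:key}.
\end{proof}

\subsection{Lossless directions}

\begin{definition}\label{def:integrable}
  A subbundle $\Lambda\subseteq TM\oplus T^*M$ is \emph{integrable} if $\wp\geq0$ on $\Lambda$, the elements of zero power form a subbundle $\Lambda^\circ$, and $[a,b]$ is a section of $\Lambda$ for all sections $a$ of $\Lambda^\circ$ and $b$ of $\Lambda$.
\end{definition}

By \eqref{eq:leibniz} and \eqref{eq:orth}, the last condition can be checked on local frames.
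Integrable subbundles of rank $d$ are the transverse generalized metrics of \cite{SevS19}, and those among them with $\Lambda^\circ=\Lambda$ are the integrable Dirac structures.
We need smaller ranks as well.

\begin{lemma}\label{lem:spray}
  Let $\Lambda$ be integrable.
  Then there are a manifold $\mc B$, surjective submersions $\sigma,\tau:\mc B\to M$, an exact two-form $\Omega$ on $\mc B$ and a field $K'$ as in Lemma~\ref{lem:nash}, such that $K_0=\Omega+\sigma^*K'$ has the following properties.
  \begin{enumerate}
    \item For every section $(v,\alpha)$ of $\Lambda$ there is a vector field $V$ on $\mc B$ that is $\tau$-related to $v$ and satisfies $K_0(V,\cdot)=\tau^*\alpha$.
    \item If $\Lambda$ contains no nonzero pure flow, then $K_0$ is nondegenerate.
    \item If $\Lambda^\circ=0$, then $\mc B=M$ and $\sigma=\tau=\mathrm{id}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  \emph{Step 1: the form $K'$.}
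  Choose a subbundle $\Lambda^1$ with $\Lambda=\Lambda^\circ\oplus\Lambda^1$.
  The power is positive definite on $\Lambda^1$.
  Hence both projections $(v,\alpha)\mapsto v$ and $(v,\alpha)\mapsto\alpha$ are injective on $\Lambda^1$, and $TM=\Delta\oplus\tilde\Delta$ with
  \begin{equation*}
    \Delta=\{v:(v,\alpha)\in\Lambda^1\},\qquad
    \tilde\Delta=\{\tilde v:\alpha(\tilde v)=0\text{ for all }(v,\alpha)\in\Lambda^1\}.
  \end{equation*}
  For $(v,\alpha)\in\Lambda^1$, $v'\in\Delta$ and $\tilde v,\tilde v'\in\tilde\Delta$, put $K'(v+\tilde v,v'+\tilde v')=\alpha(v')+\tilde v^T\tilde v'$.
  This form is positive definite, and $\Lambda^1=\{(v,K'(v,\cdot)):v\in\Delta\}$.

  \emph{Step 2: a flow that preserves the bundle.}
  Let $\sigma$ be the projection of the total space of $\Lambda^\circ$ onto $M$.
  Over this total space consider the bundle
  \begin{equation*}
    \hat\Lambda=\{(V,\sigma^*\alpha):(\sigma_*V,\alpha)\in\Lambda\}.
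  \end{equation*}
  A local frame $(v^i,\alpha^i)$ of $\Lambda^\circ$ gives a trivialization with fiber coordinates $c_i$.
  In it, $\hat\Lambda$ is spanned by a frame of $\Lambda$ and by the pure flows $(\pa_{c_i},0)$, and the latter have zero bracket with all these generators.
  So $\hat\Lambda$ is integrable.

  Fix a linear connection on $\Lambda^\circ$.
  At the point $(v,\alpha)\in\Lambda^\circ$, let $Z$ be the horizontal lift of $v$ and let $\beta=\sigma^*\alpha$.
  Locally, $\beta=\sum_ic_i\alpha^i$, and $Z$ is the sum of $\sum_ic_iv^i$ and of a vertical field that is quadratic in $c$.
  The pair $(Z,\beta)$ is a lossless section of $\hat\Lambda$.
  Since $Z$ vanishes on the zero section, its flow $\phi_t$ is defined for $0\leq t\leq1$ on an open neighbourhood $\mc B$ of the zero section. Put
  \begin{equation*}
    \Omega_t=\td\int_0^t\phi_s^*\beta\,\td s,\qquad \Omega=\Omega_1,\qquad \tau=\sigma\circ\phi_1 .
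  \end{equation*}
  The map $\tau$ is a submersion and equals the identity on the zero section.

  For $w\in\mc B$, define a linear isomorphism $\Phi_t$, from pairs at $\phi_t(w)$ to pairs at $w$, by
  \begin{equation*}
    \Phi_t(\phi_{t*}V,\gamma)=(V,\ \phi_t^*\gamma-\iota_V\Omega_t).
  \end{equation*}
  For a section $b=(X,\gamma)$, differentiation gives
  \begin{align*}
    \frac{\td}{\td t}\Phi_t\big(b(\phi_t(w))\big)
    &=\Big(\phi_t^*[Z,X],\ \phi_t^*(\Lie_Z\gamma-\iota_X\td\beta)-\iota_{\phi_t^*[Z,X]}\Omega_t\Big)(w)\\
    &=\Phi_t\big([(Z,\beta),b](\phi_t(w))\big).
  \end{align*}
  Let $b$ run through a local frame of $\hat\Lambda$.
  By integrability, the derivatives of the vectors $\Phi_t(b(\phi_t(w)))$ are linear combinations of these vectors, so their span is locally constant in $t$. It follows that
  \begin{equation}\label{eq:invariance}
    \Phi_1\big(\hat\Lambda_{\phi_1(w)}\big)=\hat\Lambda_w .
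  \end{equation}

  \emph{Step 3: the lifts.}
  Let $\mc T_w=\{V\in T_w\mc B:\sigma_*V\in\Delta\}$.
  For $V\in\mc T_w$, the pair $(V,(\sigma^*K')(V,\cdot))$ lies in $\hat\Lambda_w$.
  By \eqref{eq:invariance}, there is a unique covector $\alpha$ with
  \begin{equation*}
    (\tau_*V,\alpha)\in\Lambda_{\tau(w)},\qquad \tau^*\alpha=\iota_V\Omega+(\sigma^*K')(V,\cdot)=K_0(V,\cdot).
  \end{equation*}
  This defines linear maps $\Psi_w:\mc T_w\to\Lambda_{\tau(w)}$, $V\mapsto(\tau_*V,\alpha)$, that depend smoothly on $w$.

  At a point of the zero section, write tangent vectors as $(v;a)$, with $v\in TM$ and $a=(v_a,\alpha_a)\in\Lambda^\circ$.
  There $\phi_{t*}(v;a)=(v+tv_a;a)$ and $\td\beta=\sum_i\td c_i\wedge\alpha^i$, so
  \begin{equation}\label{eq:zero}
    \tau_*(v;a)=v+v_a,\qquad K_0\big((v;a),(v';0)\big)=K'(v,v')+\alpha_a(v').
  \end{equation}
  Thus $\Psi_w(v;a)=(v,K'(v,\cdot))+a$ for $v\in\Delta$, which is an isomorphism onto $\Lambda^1\oplus\Lambda^\circ$.
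  After shrinking $\mc B$, all $\Psi_w$ are isomorphisms, and their inverses give property 1.

  Suppose that $K_0((v;a),\cdot)=0$ at a point of the zero section.
  Testing with $(v;a)$ gives $K'(v,v)=0$, so $v=0$, and then $\alpha_a=0$ by \eqref{eq:zero}.
  If $\Lambda$ contains no nonzero pure flow, then $a=0$.
  Shrinking $\mc B$ again, we get property 2.
  Property 3 holds by construction.
\end{proof}

\subsection{The descriptor system}

We return to $M=\mc X\times\R^m$, so that $d=n+m$.

\begin{lemma}\label{lem:network}
  Suppose that $s_0,\ldots,s_m$ are sections of an integrable subbundle $\Lambda$.
  Then $\Sigma$ has a realization of the form \eqref{eq:NF}.
  It is exact if $\Lambda$ contains no nonzero pure flow, and it is exact and complete if $\Lambda^\circ=0$.
\end{lemma}
\begin{proof}
  Apply Lemma~\ref{lem:spray}, and then Lemma~\ref{lem:nash} to $K'$.
  Let $\mc N=\mc B\times\T^d$.
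  We regard $(x,\eta)=\tau$ and $H$ as functions on $\mc N$, and we pull back \eqref{eq:key} to $\mc N$ by $\sigma\times\mathrm{id}$.
  From now on, $\chi_j$ thus denotes a component of $\sigma$.
  Since $\td\theta_j\wedge\td\chi_j=-\td(\chi_j\,\td\theta_j)$ and $\Omega$ is exact, adding $\Omega$ to both sides gives
  \begin{equation}\label{eq:K}
    K:=\td r\cdot\td r+\td\lambda
    =K_0+\sum_{j}(\vartheta_j-\kappa^{-1}\td\chi_j)\otimes(\kappa\vartheta_j+\td\chi_j)
  \end{equation}
  for a one-form $\lambda$ on $\mc N$.

  Lemma~\ref{lem:spray} provides lifts of $s_0,\ldots,s_m$ to $\mc B$.
  We give them the unique $\theta$-components for which all forms $\vartheta_j-\kappa^{-1}\td\chi_j$ vanish on them, and call the resulting fields $F_0,\ldots,F_m$.
  Along any solution of $\dot w=F_0(w)+\sum_iu_iF_i(w)$ we then have
  \begin{equation*}
    \dot x=f+Gu,\qquad -\dot\eta=h+Du,
  \end{equation*}
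  and, by \eqref{eq:K},
  \begin{equation}\label{eq:motion}
    K(\dot w,\cdot)=-\td H-u\cdot\td\eta .
  \end{equation}

  It remains to write \eqref{eq:motion} in the form \eqref{eq:NF}.
  Choose an embedding $q$ of $\mc N$ into a Euclidean space.
  The forms $\td q_i$ span the cotangent spaces, so $\lambda=p\cdot\td q$ for a smooth map $p$.
  We identify $\mc N$ with its image under the embedding $w=(r,q,p,\eta)$.
  Since $K(\dot w,\cdot)=\dot r\cdot\td r+\dot p\cdot\td q-\dot q\cdot\td p$, equation \eqref{eq:motion} says that
  \begin{equation}\label{eq:multiplier}
    (-\dot r,\,-\dot p,\,\dot q,\,-u)=\nabla_{\!\mc N}H+\mu\qquad\text{for some }\mu\perp T_w\mc N,
  \end{equation}
  where $\nabla_{\!\mc N}$ is the gradient in the induced metric.
  Let $\Pi$ be the normal projection of a tubular neighbourhood onto $\mc N$, and let $T(w)$ be the orthogonal projector onto $T_{\Pi(w)}\mc N$.
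  For $w$ in this neighbourhood and $\mu$ in the ambient space, define
  \begin{equation}\label{eq:ham}
    \mc H(w,\mu)=H(\Pi(w))+\mu^T\big(w-\Pi(w)\big)+\tfrac12|T(w)\mu|^2 .
  \end{equation}
  Then $\pa_\mu\mc H=(w-\Pi(w))+T(w)\mu$ is the sum of a normal and a tangent vector.
  It vanishes if and only if $w\in\mc N$ and $\mu\perp T_w\mc N$.
  At such points the Jacobian of $\Pi$ is $T(w)$, so that $\mc H=H$ and $\pa_w\mc H=\nabla_{\!\mc N}H+\mu$.
  Comparing with \eqref{eq:multiplier}, the solutions of \eqref{eq:NF} correspond one to one to the curves in $\mc N$ that satisfy \eqref{eq:motion}, with $y=\hat y=-\dot\eta$ and $\nu=\dot\mu$.
  If $\dot w=F_0+\sum_iu_iF_i$, then $\mu$, $\hat y$ and $\nu$ are smooth functions of $(w,u,\dot u)$.
  We have obtained a realization with $k=1$ and $\pi=x$.

  Let $\Lambda$ contain no nonzero pure flow, and let $K(V,\cdot)=0$.
  Testing \eqref{eq:K} with $\pa_{\theta_j}$ gives $\vartheta_j(V)=\kappa^{-1}\td\chi_j(V)$ for all $j$, and hence $K_0(V,\cdot)=0$.
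  So the $\mc B$-component of $V$ vanishes, and then the $\theta$-components vanish too.
  Thus $K$ is nondegenerate, \eqref{eq:motion} determines $\dot w$, and the realization is exact.

  Finally, let $\Lambda^\circ=0$. This excludes nonzero pure flows, since they have zero power.
  Now $\mc N=\mc X\times\R^m\times\T^d$, and along a solution of \eqref{eq:sys} the variables $\eta$ and then $\theta$ are obtained by integrating known functions of time.
  Hence the realization is complete.
\end{proof}

The dimension of this realization is bounded in terms of $n+m$, by the theorems of Nash and Whitney.

\subsection{The realization theorem}

\begin{theorem}[realization]\label{thm:main}
  Suppose that $\dim L_\chi$ and $\dim L^\circ_\chi$ are constant on $M$.
  Then the following are equivalent.
  \begin{enumerate}
    \item The biased system $\Sigma^+$ has a realization by a constant pHDAE, not necessarily complete.
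    \item The extended dissipation inequality \eqref{eq:EDI} holds.
  \end{enumerate}
  In that case there is a realization of the form \eqref{eq:NF}.
  It is exact if $L$ contains no nonzero pure flow, and it is exact and complete if $L^\circ=0$.
\end{theorem}
\begin{proof}
  By Theorem~\ref{thm:nec}, the first statement implies the second.
  Assume \eqref{eq:EDI}, and consider $\Lambda=L\oplus\R s_0^+$ over $M\times(0,\infty)$.
  It is a subbundle, because $s_0^+$ has a nonzero $\td\zeta$-component and the elements of $L$ have none.
  For the same reason, $\Lambda$ and $L$ have the same pure flows.
  By \eqref{eq:plus}, the power is nonnegative on $\Lambda$, and $\Lambda^\circ=L^\circ$.

  Near each point of $M$, the bundle $L$ has a frame consisting of elements of $\mc S$.
  By a partition of unity, every compactly supported section of $L$ belongs to $\mc S$.
  In particular, $L^\circ$ has local frames consisting of lossless elements $a\in\mc S$.
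  For such $a$ and for $b\in\mc S$, equations \eqref{eq:closure}, \eqref{eq:orth} and \eqref{eq:plus} give
  \begin{equation*}
    [a,b]\in\mc S,\qquad [a,s_0^+]=-[s_0^+,a]=-[s_0,a]\in\mc S .
  \end{equation*}
  So $\Lambda$ is integrable.
  It contains $s_0^+,s_1,\ldots,s_m$, and Lemma~\ref{lem:network} applies to $\Sigma^+$.
\end{proof}

When no port direction is lossless, the rank assumptions hold automatically.

\begin{corollary}[nonlinear Darlington theorem]\label{cor:darlington}
  Let $\Sigma$ be passive, with $D(x)+D(x)^T>0$ for all $x\in\mc X$.
  Then $\Sigma^+$ has an exact and complete realization of the form \eqref{eq:NF}.
\end{corollary}
\begin{proof}
  We have $\wp(\sum_iu_is_i)=u^TDu$, so the module generated by $s_1,\ldots,s_m$ contains no lossless section other than zero.
  It is therefore equal to $\mc S$.
  Hence $\dim L_\chi=m$, $L^\circ=0$, and \eqref{eq:EDI} is the same as \eqref{eq:passive}.
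\end{proof}

The two systems in Corollary~\ref{cor:darlington} have the same input-output pairs on every time interval.
Along every solution of the realization we have $\mc H=H(x)+\zeta(0)e^{-t}$, which is nonnegative if $H$ is.
Since \eqref{eq:passive} always implies $D+D^T\geq0$, the corollary applies to every passive system \eqref{eq:sys} once $y$ is replaced by $y+\varepsilon u$ with $\varepsilon>0$.

In general, the rank assumptions hold locally on an open dense set, and observability excludes pure flows there.
We call $\Sigma$ \emph{observable} if the differentials of the entries of $h$ and $D$, and of their iterated Lie derivatives along $f,G_1,\ldots,G_m$, span $T_x^*\mc X$ for all $x$ in a dense set (compare \cite{HerK77}).

\begin{corollary}\label{cor:generic}
  An observable system $\Sigma$ satisfies \eqref{eq:EDI} if and only if every point of some open dense subset of $\mc X$ has a neighbourhood over which $\Sigma^+$ has an exact realization, not necessarily complete.
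\end{corollary}
\begin{proof}
  For an open set $\mc U\subseteq\mc X$, the restrictions of elements of $\mc S$ to $\mc U\times\R^m$ belong to the hull of the restricted system, by minimality of $\mc S$.
  So local realizations give \eqref{eq:EDI} on a dense set by Theorem~\ref{thm:nec}, and everywhere by continuity.

  Conversely, assume \eqref{eq:EDI}.
  The hull is invariant under translations in $\eta$.
  By lower semicontinuity, $\dim L$ is locally constant over an open dense subset of $\mc X$.
  Over a smaller open dense subset, the same holds for the ranks of $\bil{\cdot,\cdot}$ on $L$ and of the projection $L\to T^*M$.
  Let $\mc U$ be a connected component of this subset.
  The construction in the proof of Theorem~\ref{thm:main} applies to the restriction of $L$ to $\mc U\times\R^m$, where the pure flows in $L$ form a subbundle $\mc P$.
  We show that $\mc P=0$.

  Let $(v,0)$ be a compactly supported section of $\mc P$. It is a lossless element of $\mc S$.
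  By \eqref{eq:orth} it is orthogonal to $s_1,\ldots,s_m$, that is, $v\eta=0$.
  Moreover, $[s_i,(v,0)]=([v_i,v],0)$ is again a section of $\mc P$ for $i=0,\ldots,m$.
  Hence the set of functions annihilated by $\mc P$ contains the $\eta_j$ and is stable under $v_0,\ldots,v_m$.
  It therefore contains the entries of $h$ and $D$ and their iterated Lie derivatives.
  Observability gives $\mc P=0$.
\end{proof}

\subsection{The port-Hamiltonian case}

Suppose now that $\Sigma$ is given in the pH form
\begin{equation}\label{eq:pH}
  \bmat{\dot x\\-y}=A(x)\bmat{\nabla H(x)\\u},\qquad A(x)=\Gamma(x)-W(x),
\end{equation}
with $\Gamma=-\Gamma^T$ and $W=W^T\geq0$ pointwise.
Every smooth autonomous pHDAE with pointwise invertible flow matrix can be transformed to this form \cite[Theorem~2]{MehM19}.
We write $\pa_l=\pa/\pa\chi_l$, so that $\pa_lA=0$ for $l>n$.

\begin{theorem}\label{thm:pH}
  Suppose that $W$ has constant rank and that
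  \begin{equation}\label{eq:jacobi}
    \sum_{i,l}e_i\big(A_{li}\,\pa_lA_{kj}-A_{lj}\,\pa_lA_{ki}+A_{kl}\,\pa_lA_{ij}\big)=0
  \end{equation}
  for all $x\in\mc X$, all $e\in\ker W(x)$ and all $j,k$.
  Then, for every $H$, system \eqref{eq:pH} has an exact realization of the form \eqref{eq:NF}, without bias.
  If $W>0$, then \eqref{eq:jacobi} is void and the realization is also complete.
\end{theorem}
\begin{proof}
  Let $\Lambda=\{(Ae,-e\cdot\td\chi):e\in\R^{n+m}\}$.
  This bundle contains $s_0,\ldots,s_m$ and no nonzero pure flow.
  Its power is $e^TWe$, so $\Lambda^\circ$ corresponds to $\ker W$.
  Let $e$ be a function with $We=0$, let $a=(Ae,-e\cdot\td\chi)$, and let $b$ be the section of $\Lambda$ given by the $j$-th unit vector.
  Using $Ae=-A^Te$ and summing over repeated indices, the components of $[a,b]=(\tilde v,\tilde\alpha)$ are
  \begin{equation*}
    \tilde v_k=e_iA_{li}\,\pa_lA_{kj}-A_{lj}\,\pa_l(A_{ki}e_i),\qquad
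    \tilde\alpha_l=e_i\,\pa_lA_{ij}+A_{ij}\,\pa_ie_l .
  \end{equation*}
  This pair lies in $\Lambda$ if and only if $\tilde v_k+A_{kl}\tilde\alpha_l=0$ for all $k$.
  The derivatives of $e$ cancel, and what remains is \eqref{eq:jacobi}.
  Hence $\Lambda$ is integrable, and Lemma~\ref{lem:network} applies.
\end{proof}

For $W=0$, condition \eqref{eq:jacobi} is the Jacobi identity for $\Gamma$.

\section{Examples}\label{sec:examples}

\subsection{A nonlinear resistor}

Consider a unit capacitor in parallel with a resistor of characteristic $\varphi$, where $x\varphi(x)\geq0$.
If a current $u$ is fed to them through a series resistance $\varepsilon\geq0$, then
\begin{equation}\label{eq:RC}
  \dot x=-\varphi(x)+u,\qquad y=x+\varepsilon u,\qquad H=\tfrac12x^2 .
\end{equation}
For $\varepsilon=0$ the section $s_1=(\pa_x,-\td\eta)$ is lossless, and the hull contains
\begin{equation*}
  b=[s_0,s_1]=(\varphi'\pa_x+\pa_\eta,\ \td x),\qquad b'=[s_1,b]=(\varphi''\pa_x,\ 0).
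\end{equation*}
Since $\wp(b+tb')=\varphi'+t\varphi''$, Theorem~\ref{thm:nec} shows that no constant pHDAE reproduces \eqref{eq:RC}, whatever its Hamiltonian, unless $\varphi''=0$.

For $\varepsilon>0$, Corollary~\ref{cor:darlington} applies to every passive characteristic, monotone or not.
If $\varphi(x)=\gamma(x)x$ with $\gamma$ smooth and positive on $\R$, and $\mc X$ is a bounded interval, a realization without bias can be written down.
Put $\delta=1+\varepsilon\gamma$ and $\rho=\sqrt{\gamma/\delta}$, and choose a constant $c$ so large that $(\rho'/c)^2<\varepsilon/\delta$ on $\mc X$.
Let $\mc N$ be the surface parametrized by $(x,\eta)$ through
\begin{equation*}
  r=\Big(\int\sqrt{\varepsilon/\delta-(\rho'/c)^2}\,\td x,\ \ \frac\rho c\cos c\eta,\ \ \frac\rho c\sin c\eta\Big),\qquad
  q=\int\frac{\td x}{\delta},\qquad p=\eta .
\end{equation*}
Then $\td r\cdot\td r=(\varepsilon\,\td x^2+\gamma\,\td\eta^2)/\delta$, and \eqref{eq:motion} becomes
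\begin{equation*}
  \varepsilon\dot x+\dot\eta=-\delta x,\qquad \gamma\dot\eta-\dot x=-\delta u ,
\end{equation*}
which is \eqref{eq:RC} with $y=-\dot\eta$.
With the Hamiltonian \eqref{eq:ham}, all dissipation takes place in three unit resistors, whose charges are confined to a surface of revolution.

Corollary~\ref{cor:darlington} also covers the DC network of \cite{MehM19} with an arbitrary smooth passive load $I_R=\varphi(V_2)$, since the internal resistance $R_G$ of the generator gives $D=1/R_G>0$.

\subsection{Friction and gyroscopic forces}

Let $q,p\in\R^m$ now be the position and momentum of the mechanical system
\begin{equation*}
  \dot q=p,\qquad \dot p=-\nabla U(q)-C(q)p+u,\qquad y=p,\qquad H=\tfrac12|p|^2+U(q),
\end{equation*}
where $C+C^T\geq0$.
All sections $s_i=(\pa_{p_i},-\td\eta_i)$, $i\geq1$, are lossless.
If $C_i$ denotes the $i$-th column of $C$, then
\begin{equation*}
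  b_i=[s_0,s_i]=\big(-\pa_{q_i}+C_i\cdot\pa_p+\pa_{\eta_i},\ \td p_i\big),\qquad [s_i,s_j]=[s_i,b_j]=0,
\end{equation*}
and $\wp(s_0+\sum_iu_is_i+\sum_ic_ib_i)=(p-c)^TC(p-c)$.
The outcome depends on which directions are damped.
\begin{enumerate}
  \item If $C+C^T>0$, then $L$ is spanned by the $s_i$ and $b_i$, and $L^\circ$ by the $s_i$, $i\geq1$.
  Theorem~\ref{thm:main} gives an exact realization of the biased system, at least locally in time, although $D=0$.
  \item Let $m=2$ and $C=\diag(\gamma(q_2),0)$, which models a brake operated by a frictionless lever.
  Then $b_2$ is lossless, $[b_2,b_1]=(-\gamma'\pa_{p_1},0)$ and $\wp(b_1+t[b_2,b_1])=\gamma-t\gamma'$.
  No constant pHDAE reproduces this system unless $\gamma'=0$.
  \item If $C=-C^T$, then all $b_i$ are lossless. By Theorem~\ref{thm:nec} and \eqref{eq:orth}, a realization requires
  \begin{equation*}
    0=\bil{[b_i,b_j],b_k}=\pa_{q_i}C_{jk}+\pa_{q_j}C_{ki}+\pa_{q_k}C_{ij}.
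  \end{equation*}
  This is the classical condition that the gyroscopic two-form be closed.
\end{enumerate}

\section{Conclusions and future works}

\subsection{Conclusions}

We have studied when the nonlinearity of a smooth input-affine passive system can be moved entirely into the Hamiltonian of a pHDAE.
The extended dissipation inequality is always necessary.
Under two constant rank assumptions, and allowing an arbitrarily small bias, it is also sufficient locally in time.
If the feedthrough has positive definite symmetric part, it reduces to passivity, and the realization is exact and complete.
The algebraic constraints of the descriptor framework are used in an essential way: a constant pHDAE with invertible $E$ has constant feedthrough, while in Corollary~\ref{cor:darlington} the feedthrough may depend on the state.

\subsection{Future works}

We have not treated points at which the ranks in Theorem~\ref{thm:main} change, nor completeness in the presence of lossless directions.
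For the latter, global obstructions are to be expected, since they occur for complete symplectic realizations of Poisson manifolds \cite{CraF04}.
The dimensions obtained from Nash's theorem are large, and the minimal number of resistors is open.
It would also be useful to know which structure-preserving time discretizations of \eqref{eq:NF} induce one-step methods on the original state space.

\end{document}
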